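\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}
\newtheorem*{remark}{Remark}

\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\CG}{\mathrm{CG}}
\newcommand{\DG}{\mathrm{DG}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Quasi-optimal approximation, uniformly in the reaction coefficient, of a PDE-constrained optimization problem in Data-Driven Computational Mechanics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projection of given gradient and flux data onto the fields that satisfy a diffusion-reaction balance. Bazon, Gebhardt, Buscaglia and Ausas proved that three finite element methods for this problem are quasi-optimal. We show that their constants are unbounded with respect to the reaction coefficient, and we remove this dependence by coupling the primal and dual residuals in the discrete Lagrangian. The spaces, the norms and the saddle-point structure are kept. A first method covers every bounded coefficient, of any sign and contrast, in their mesh-dependent norm. Its constant depends only on the dimension, the shape regularity and the polynomial degree. A second method, which requires sufficiently accurate solutions of problems on vertex patches, covers every bounded coefficient in the natural norm, with a constant that is also independent of the degree. A third attains the natural norm without patch problems, for fixed degree and piecewise polynomial coefficients of fixed degree. The simplicial mesh need not be fine or quasi-uniform. Integration is assumed exact.
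\end{abstract}

\section{Introduction}

In \textit{Data-Driven Computational Mechanics} (DDCM), measured gradient-flux pairs take the place of a constitutive law. The usual solvers alternate between two steps. They assign data to the points of the domain, and then project the assigned fields onto those that are compatible and conservative. For a diffusion-reaction balance, this projection is a linear saddle-point problem in five fields, coupled through the reaction coefficient $\zeta$.

A natural question is whether the finite element projection is close to the best approximation \emph{regardless of $\zeta$}. The coefficient is large for fast reactions and short time steps, jumps between materials, and is negative where the conserved quantity is produced. The exact problem is stable in all these cases, with a constant that does not involve $\zeta$. Our aim is an error estimate with the same property.

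DDCM was introduced in \cite{KO} and given a variational theory in \cite{CMO}. Convergence of its finite element discretization for pure diffusion is proved in \cite{MM}. The closest work to ours is that of Bazon, Gebhardt, Buscaglia and Ausas \cite{BGBA}, who formulate the projection problem with reaction. Their Theorem 2.2 states that one natural and two stabilized equal-order methods are well posed and quasi-optimal, with a constant independent of the mesh size $h$. The dependence on $\zeta$ is not tracked, and the proof for the fully stabilized method needs $h\|\zeta\|_\infty$ to be small. Variational multiscale versions on quasi-uniform meshes are announced in \cite{CABG}; we have not had access to the full text and do not compare constants with it. Thermodynamic constraints are added in \cite{ACBH}. For constant $\zeta>0$, the optimality system has the same operator as a distributed control problem. There, \cite{GKVW} obtains a quasi-optimality constant in $H^1$ of order $\zeta$. It becomes uniform on convex domains when $h\zeta$ is bounded, or when a $\zeta$-weighted term is added to the norm. Parameter-explicit estimates for a stabilized generalized Stokes problem with constant reaction are given in \cite{DT}.

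Here we obtain the estimate of \cite{BGBA}, in the same unweighted norms, with a constant independent of $\zeta$, of the weight $\kappa$ in the objective and of the domain. It holds on every shape-regular mesh. The main change in the method is one consistent term, a product of the primal and dual balance residuals. We give three versions: a pointwise one for all bounded $\zeta$ in the mesh-dependent norm, one with patch problems for all bounded $\zeta$ in the natural norm, and a nodal one for piecewise polynomial $\zeta$ in the natural norm. For the unmodified methods we remove the restriction on $h$ and determine the growth of the constant with $\zeta$ on a fixed mesh.

Several ingredients are borrowed. Applying an approximate inverse to the residual is the variational multiscale idea \cite{Hughes}, and it underlies the treatment of reaction in \cite{FF}. Matrix and complex stabilization parameters occur in \cite{Codina,Esmaily}. Local fine-scale problems are used in \cite{BR,MP}. Bubble-tested residuals, and interpolation from the neighbor with the largest coefficient, are familiar from a posteriori analysis \cite{BV}. Our contribution is the design of the coupling for this problem and the uniform estimate that it yields.

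Section 2 states the problem, defines the methods and proves the main theorem. Section 3 shows, through three test cases treated analytically, that uniformity fails without the coupling. Section 4 collects conclusions and limitations.

\section{The model problem}

Let $\Omega\subset\mathbb{R}^d$, $d\ge2$, be a bounded, connected Lipschitz polytope. Its boundary consists of a closed part $\partial\Omega_D$ of positive measure and the remainder $\partial\Omega_N$. The concentration $u$, its gradient $\be$ and the flux $\bs$ are subject to
\begin{equation}\label{eq:constraints}
\nabla\cdot\bs+\zeta u=q,\qquad \be=\nabla u,\qquad
u|_{\partial\Omega_D}=0,\qquad \bs\cdot\mathbf{n}|_{\partial\Omega_N}=0 .
\end{equation}
Here $q\in L^2(\Omega)$, and $\zeta\in L^\infty(\Omega)$ is real with no sign condition. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, with a subscript for a subdomain.

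\subsection{Well-posedness of the exact problem}

Set
\[
U=\{v\in H^1(\Omega):v|_{\partial\Omega_D}=0\},\quad V=[L^2(\Omega)]^d,\quad
X=U\times V\times V,\quad Y=U\times V .
\]
Fix a length $\ell_\Omega\ge\operatorname{diam}\Omega$ such that $\|v\|\le\ell_\Omega\|\nabla v\|$ on $U$. Let $\tilde\be,\tilde\bs\in V$ be the data and let $\kappa>0$.

\begin{problem}[P1]
Among all $x=(u,\be,\bs)\in X$ that satisfy \eqref{eq:constraints}, minimize
\[
J(x)=\tfrac12\|\be-\tilde\be\|^2+\tfrac\kappa2\|\bs-\tilde\bs\|^2 .
\]
\end{problem}

Introducing multipliers $y=(\lambda,\bmu)$ leads to the following problem.

\begin{problem}[P2]
Find the saddle point $z=(x,y)\in X\times Y$ of
\[
\mathcal{L}(z)=J(x)-(\bs,\nabla\lambda)+(\zeta u-q,\lambda)+(\be-\nabla u,\bmu)-(f,u).
\]
\end{problem}

Problem P1 corresponds to $f=0$. As in \cite[Section 3.1]{BGBA}, we allow an auxiliary source $f\in L^2(\Omega)$. The natural norm is
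\[
\|z\|_{X\times Y}^2=\|\nabla u\|^2+\|\be\|^2+\kappa\|\bs\|^2+\kappa^{-1}\|\nabla\lambda\|^2+\|\bmu\|^2 .
\]

\begin{remark}
Multiplying $\bs,\tilde\bs,\zeta,q$ by $\sqrt\kappa$ and dividing $\lambda$ by $\sqrt\kappa$ reduces the problem, the norms and the methods of \cite{BGBA} to the case $\kappa=1$. Unless $\kappa$ is displayed, all formulas below, including the definitions of the new methods, refer to these rescaled variables.
\end{remark}

The optimality conditions give $\be=\nabla u$, $\bmu=\tilde\be-\nabla u$, $\bs=\tilde\bs+\nabla\lambda$ and
\begin{equation}\label{eq:reduced}
\begin{aligned}
(\nabla u,\nabla v)+(\zeta\lambda,v)&=(\tilde\be,\nabla v)+(f,v)&&\forall v\in U,\\
(\nabla\lambda,\nabla w)-(\zeta u,w)&=-(\tilde\bs,\nabla w)-(q,w)&&\forall w\in U.
\end{aligned}
\end{equation}
The reaction terms cancel in the sum when $(v,w)=(u,\lambda)$. The Lax--Milgram lemma, with coercivity constant one, therefore recovers the well-posedness of P2 proved in \cite[Theorem 2.1]{BGBA}. Moreover, $\nabla\cdot\bs=q-\zeta u$ and $\nabla\cdot\bmu=f-\zeta\lambda$ belong to $L^2(\Omega)$. The difficulty for the error analysis is that the continuity constant of \eqref{eq:reduced} grows with $\zeta$.

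\subsection{Approximation}

Let $\mathcal{T}_h$ be a conforming simplicial mesh in which $\partial\Omega_D$ is a union of faces. Let $h$ be the function equal to $h_K=\operatorname{diam}K$ on each element $K$, and let $\sigma$ bound the ratio of $h_K$ to the inradius of $K$. Denote by $\CG_k$ and $\DG_k$ the continuous and discontinuous piecewise polynomials of degree at most $k$. For $k\ge1$ we take
\[
U_h=\CG_k\cap U,\qquad V_h\subset[\DG_k]^d,\qquad
X_h=U_h\times V_h\times V_h,\qquad Y_h=U_h\times V_h ,
\]
where $V_h$ is any subspace. With $\nabla_h\cdot$ the elementwise divergence, the mesh-dependent norm of \cite{BGBA} is
\[
\|z\|_{h}^2=\|z\|_{X\times Y}^2+\kappa\|h\nabla_h\cdot\bs\|^2+\|h\nabla_h\cdot\bmu\|^2 .
\]

We use two standard facts. The Scott--Zhang operator $I_h:U\to\CG_1\cap U$ of \cite{SZ} satisfies
\begin{equation}\label{eq:SZ}
\|h^{-1}(v-I_hv)\|+\|\nabla(v-I_hv)\|\le C(d,\sigma)\|\nabla v\|\qquad\forall v\in U,
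\end{equation}
and the inverse inequality gives
\begin{equation}\label{eq:inv}
\|h\nabla_h\cdot\bt\|\le C(d,\sigma,k)\|\bt\|\qquad\forall\bt\in V_h .
\end{equation}

By a \emph{residual} we mean a formal expression $r=r_0+\nabla\cdot\bt$, specified by a pair $(r_0,\bt)\in L^2(\Omega)\times V$. It has a weak action and, if $\nabla_h\cdot\bt\in L^2(\Omega)$, an elementwise value:
\[
\langle r,\varphi\rangle=(r_0,\varphi)-(\bt,\nabla\varphi)\quad(\varphi\in U),
\qquad \hat r=r_0+\nabla_h\cdot\bt .
\]
We write
\[
R(v,\bt)=\zeta v+\nabla\cdot\bt,\qquad r_1=R(u,\bs)-q,\qquad r_2=R(\lambda,\bmu)-f .
\]
At the exact solution, $r_1$ and $r_2$ vanish in both senses. Let $g$ and $m$ be symmetric bilinear forms on residuals that depend only on the weak actions or only on the elementwise values. We require $g$ to be positive semidefinite and put $|r|_g^2=g(r,r)$.

\begin{problem}[P2$_h$]
Find the saddle point $z_h\in X_h\times Y_h$ of
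\begin{equation}\label{eq:Lh}
\begin{aligned}
\tilde{\mathcal{L}}(z)=\mathcal{L}(z)&+\frac\alpha2\|\be-\nabla u\|^2
-\frac\gamma2\|\be+\bmu-\tilde\be\|^2-\frac\eta2\|\bs-\nabla\lambda-\tilde\bs\|^2\\
&+\frac\theta2\,|r_1|_g^2-\frac\beta2\,|r_2|_g^2-m(r_1,r_2).
\end{aligned}
\end{equation}
\end{problem}

The last term is absent from \cite{BGBA}. It is affine in $x$ and affine in $y$. For all the parameters below, $\tilde{\mathcal{L}}$ is thus convex in $x$ and concave in $y$, and its saddle points are its stationary points. After changing the sign of the dual equations, the stationarity conditions have the bilinear form
\begin{equation}\label{eq:B}
\begin{aligned}
\tilde B(z,z')=B_0(z,z')&+\theta g\big(R(u,\bs),R(u',\bs')\big)+\beta g\big(R(\lambda,\bmu),R(\lambda',\bmu')\big)\\
&+D(u',\bs';\lambda,\bmu)-D(\lambda',\bmu';u,\bs),
\end{aligned}
\end{equation}
where
\begin{align*}
B_0(z,z')={}&(1-\gamma)(\be,\be')+\alpha(\be-\nabla u,\be'-\nabla u')+(1-\eta)(\bs,\bs')\\
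&+\eta(\nabla\lambda,\nabla\lambda')+\gamma(\bmu,\bmu')+b_0(x',y)-b_0(x,y'),\\
b_0(x,y)={}&((1-\gamma)\be-\nabla u,\bmu)-(1-\eta)(\bs,\nabla\lambda),\\
D(v,\bt;w,\bp)={}&(\zeta v,w)-m\big(R(v,\bt),R(w,\bp)\big).
\end{align*}

The three methods of \cite[Theorem 2.2]{BGBA} have $m=0$. We keep their labels.

\begin{description}
\item[(a) Natural formulation.] Here $V_h=[\DG_{k-1}]^d$, $g=0$, and all five parameters vanish.

\item[(b-2) Minimally stabilized method.] Here $V_h=[\CG_k]^d$, $g=0$, $\alpha=\frac18$, $\eta=\frac12$ and $\gamma=\theta=\beta=0$.

\item[(b-3) Fully stabilized method.] Here $V_h=[\CG_k]^d$, $g(r,r')=(h^2\hat r,\hat r')$ and
\begin{equation}\label{eq:params}
\alpha=\gamma=\tfrac18,\qquad\eta=\theta=\beta=\tfrac12 .
\end{equation}
\end{description}

The new methods use the parameters \eqref{eq:params} and any $V_h$. In particular, they apply to both the natural and the equal-order spaces.

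\begin{description}
\item[(c-1) Pointwise coupling.] Take
\[
g(r,r')=\int_\Omega\frac{h^2}{1+h^4\zeta^2}\,\hat r\,\hat r',\qquad
m(r,r')=\int_\Omega\frac{h^4\zeta}{1+h^4\zeta^2}\,\hat r\,\hat r' .
\]
The two weights are the real and imaginary parts of $(h^{-2}-i\zeta)^{-1}$.

\item[(c-2) Patchwise coupling.] For each vertex $j$, including those on the boundary, let $\phi_j$ be the hat function, $\omega_j$ its support and $h_j=\operatorname{diam}\omega_j$. Put $\psi_j=\phi_j/(\sum_l\phi_l^2)^{1/2}$, so that $\sum_j\psi_j^2=1$. Equip $H_j=\{v\in U:v=0\text{ outside }\omega_j\}$ with
\[
(v,w)_j=(\nabla v,\nabla w)+h_j^{-2}(v,w),\qquad\|v\|_j^2=(v,v)_j .
\]
Choose a closed subspace $W_j\subset H_j$ whose orthogonal projection $P_j$ satisfies
\begin{equation}\label{eq:resolve}
\ell_\Omega\|\zeta\|_\infty\|v-P_jv\|\le\|v\|_j\qquad\forall v\in H_j .
\end{equation}
The choice $W_j=H_j$ is admissible. Since $H_j$ embeds compactly in $L^2(\Omega)$, so are all sufficiently large members of any increasing sequence of finite-dimensional subspaces with dense union. Extending the forms complex-bilinearly, let $\chi_j(r)\in W_j+iW_j$ solve the coercive problem
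\[
(\chi_j(r),\varphi)_j-i(\zeta\chi_j(r),\varphi)=\langle r,\psi_j\varphi\rangle\qquad\forall\varphi\in W_j .
\]
Define the real forms $g$ and $m$ by
\[
g(r,r')+i\,m(r,r')=\sum_j\langle r',\psi_j\chi_j(r)\rangle .
\]
Their symmetry and the semidefiniteness of $g$ follow from \eqref{eq:gmpatch} below.

\item[(c-3) Nodal coupling.] Assume $\zeta\in\DG_n$. Let $\zeta_K=\|\zeta\|_{L^\infty(K)}$, and let $b_K$ be the product of the barycentric coordinates of $K$, extended by zero. If $\zeta_K>0$, define $\pi_Kr\in\mathbb{P}_k(K)$ by
\begin{equation}\label{eq:pi}
(b_K\zeta^2\,\pi_Kr,\varphi)_K=\langle r,b_K\zeta\varphi\rangle\qquad\forall\varphi\in\mathbb{P}_k(K).
\end{equation}
Otherwise put $\pi_Kr=0$. Call $K$ \emph{stiff} if $h_K^2\zeta_K>1$. For each Lagrange node $a\notin\partial\Omega_D$ that lies in a stiff element, let $K_a$ maximize $\zeta_K$ among the stiff elements containing $a$. Let $Tr\in U_h$ take the value $(\pi_{K_a}r)(a)$ at these nodes and zero at all others. With $\varrho_K=\min\{h_K\zeta_K,h_K^{-1}\}$, take
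\begin{align*}
g(r,r')&=\sum_K\varrho_K^2(\pi_Kr,\pi_Kr')_K,\\
m(r,r')&=\langle r,Tr'\rangle+\langle r',Tr\rangle-(\zeta Tr,Tr').
\end{align*}
\end{description}

All three couplings are local, and none adds a global unknown. Our main result is the following.

\begin{theorem}[Well-posedness and quasi-optimality, uniformly in the reaction]\label{thm:main}
Let $\kappa>0$ and $\zeta\in L^\infty(\Omega)$, and for method (c-3) assume $\zeta\in\DG_n$. For each of the six methods and on every mesh as above, P2$_h$ has a unique solution $z_h$. If $z$ solves P2, then
\begin{equation}\label{eq:best}
\tn{z-z_h}\le c\min_{\bar z\in X_h\times Y_h}\tn{z-\bar z},
\end{equation}
with the following norms and constants, written in the original variables:
\begin{center}
\upshape
\begin{tabular}{lll}
\toprule
Method & $\tn{\cdot}$ & $c$\\
\midrule
(c-1) & $\|\cdot\|_h$ & $C(d,\sigma,k)$\\
(c-2) & $\|\cdot\|_{X\times Y}$ & $C(d,\sigma)$\\
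(c-3) & $\|\cdot\|_{X\times Y}$ & $C(d,\sigma,k,n)$\\
\midrule
(b-3) & $\|\cdot\|_h$ & $C(d,\sigma,k)\,(1+\sqrt\kappa\,\|h^2\zeta\|_\infty)$\\
(a), (b-2) & $\|\cdot\|_{X\times Y}$ & $C(d,\sigma)\,(1+\sqrt\kappa\,\ell_\Omega\|h\zeta\|_\infty)$\\
\bottomrule
\end{tabular}
\end{center}
Each $C$ depends only on the arguments shown.
\end{theorem}

\begin{proof}
We take $\kappa=1$. For each method, $C$ denotes a generic constant with the dependencies listed in the table. We begin with three general steps and then treat the methods in turn.

\medskip
\noindent\textbf{Stability.} In this step $z$ is an arbitrary element of $X_h\times Y_h$. Put
\[
E(z)^2=\|z\|_{X\times Y}^2+|R(u,\bs)|_g^2+|R(\lambda,\bmu)|_g^2 .
\]
We claim that, with an absolute constant,
\begin{equation}\label{eq:stab}
E(z)\le C\sup_{0\ne z'\in X_h\times Y_h}\frac{\tilde B(z,z')}{E(z')} .
\end{equation}
For $z'=z$, the terms $b_0$ and $D$ cancel in \eqref{eq:B}. With the parameters \eqref{eq:params}, the inequality
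\[
\tfrac78\|\be\|^2+\tfrac18\|\be-\nabla u\|^2\ge\tfrac1{10}\big(\|\be\|^2+\|\nabla u\|^2\big)
\]
gives $\tilde B(z,z)\ge\frac1{10}E(z)^2$. This proves \eqref{eq:stab} for (b-3) and for the new methods.

For (a), take $z''=(0,\bmu,-\nabla\lambda,0,\nabla u)$. Then $\tilde B(z,z)=\|\be\|^2+\|\bs\|^2$ and
\[
\tilde B(z,z'')=\|\bmu\|^2+\|\nabla\lambda\|^2+\|\nabla u\|^2+(\be,\bmu-\nabla u)-(\bs,\nabla\lambda).
\]
For (b-2), take $z''=(0,\bmu,0,0,0)$. Then $\tilde B(z,z)$ controls every field except $\bmu$, and
\[
\tilde B(z,z'')=\|\bmu\|^2+(\be,\bmu)+\tfrac18(\be-\nabla u,\bmu).
\]
In both cases $E(z'')\le E(z)$, and Young's inequality gives $\tilde B(z,z''+Cz)\ge\frac12E(z)^2$ for a large absolute $C$. Thus \eqref{eq:stab} holds for all six methods.

\medskip
\noindent\textbf{Reduction to two bounds.} For $(w,\bp)\in U\times V$ let
\[
N(w,\bp)=\|\nabla w\|+\|h^{-1}w\|+\|\bp\| ,
\]
with $\|h\nabla_h\cdot\bp\|$ added when $\tn{\cdot}=\|\cdot\|_h$. Suppose that
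\begin{align}
|R(w,\bp)|_g&\le\Lambda\,N(w,\bp),\label{eq:H1}\\
|D(v,\bt;w,\bp)|&\le\Lambda\big(\|\nabla v\|+\|\bt\|+|R(v,\bt)|_g\big)N(w,\bp)\label{eq:H2}
\end{align}
whenever $(v,\bt)\in U_h\times V_h$ and $N(w,\bp)<\infty$. We show that \eqref{eq:best} then holds with $c=C(1+\Lambda)$.

By \eqref{eq:stab}, the square linear system P2$_h$ is uniquely solvable. Now let $z$ be the exact solution. Each term added to $\mathcal{L}$ in \eqref{eq:Lh} is a product of two factors that vanish at $z$. Hence $\tilde B(z-z_h,z')=0$ for all discrete $z'$.

Given $\bar z\in X_h\times Y_h$, form $z^*$ by replacing $\bar u$ with $\bar u+I_h(u-\bar u)$ and $\bar\lambda$ with $\bar\lambda+I_h(\lambda-\bar\lambda)$. By \eqref{eq:SZ},
\[
N(u-u^*,\bs-\bs^*)+N(\lambda-\lambda^*,\bmu-\bmu^*)+\|\be-\be^*\|\le C\tn{z-\bar z}.
\]
The form $B_0$ is bounded on $X\times Y$ by an absolute constant. Using \eqref{eq:H1} and Cauchy--Schwarz for the terms with $g$, and \eqref{eq:H2} for those with $D$, we obtain
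\[
\tilde B(z_h-z^*,z')=\tilde B(z-z^*,z')\le C(1+\Lambda)\tn{z-\bar z}\,E(z').
\]
By \eqref{eq:stab}, $E(z_h-z^*)\le C(1+\Lambda)\tn{z-\bar z}$. On the discrete space we have $\tn{\cdot}\le CE(\cdot)$, where \eqref{eq:inv} is needed only for the norm $\|\cdot\|_h$. The triangle inequality gives \eqref{eq:best}.

\medskip
\noindent\textbf{A cancellation identity.} Let $A$ be a bounded self-adjoint operator on a real Hilbert space $H$. Put $G=(I+A^2)^{-1}$ and $|\rho|_G^2=(G\rho,\rho)_H$. For $v,w,a,b\in H$, let $\rho=Av+a$ and $\rho'=Aw+b$. Since $A$ commutes with $G$ and $I-A^2G=G$,
\begin{align*}
|\rho'|_G^2+|w-Ab|_G^2&=\|w\|_H^2+\|b\|_H^2,\\
(Av,w)_H-(AG\rho,\rho')_H&=(G\rho,w-Ab)_H-(a,w)_H .
\end{align*}
Consequently
\begin{align}
|\rho'|_G&\le\|w\|_H+\|b\|_H,\label{eq:K1}\\
|(Av,w)_H-(AG\rho,\rho')_H|&\le\big(|\rho|_G+\|a\|_H\big)\big(\|w\|_H+\|b\|_H\big).\label{eq:K2}
\end{align}
Neither bound involves the norm or the sign of $A$.

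\medskip
\noindent\textbf{(c-1) Pointwise coupling.} Let $H=L^2(\Omega)$ and let $A$ be multiplication by $h^2\zeta$. Apply \eqref{eq:K1}--\eqref{eq:K2} with $h^{-1}v$ and $h^{-1}w$ in place of $v$ and $w$, and with $a=h\nabla_h\cdot\bt$, $b=h\nabla_h\cdot\bp$. For $r=R(v,\bt)$ and $r'=R(w,\bp)$ we get $\rho=h\hat r$ and $\rho'=h\hat r'$. Therefore
\[
|\rho|_G=|r|_g,\qquad|\rho'|_G=|r'|_g,\qquad(AG\rho,\rho')=m(r,r'),
\]
and $(Ah^{-1}v,h^{-1}w)=(\zeta v,w)$. By \eqref{eq:inv}, $\|a\|\le C\|\bt\|$. Hence \eqref{eq:H1} and \eqref{eq:H2} hold with $\Lambda=C$.

\medskip
\noindent\textbf{(c-2) Patchwise coupling.} Define the self-adjoint operator $A_j$ on $W_j$ and the vector $\rho_j(r)\in W_j$ by
\[
(A_jv,\varphi)_j=(\zeta v,\varphi),\qquad
(\rho_j(r),\varphi)_j=\langle r,\psi_j\varphi\rangle\qquad\forall\varphi\in W_j .
\]
With $G_j=(I+A_j^2)^{-1}$, we have $\chi_j(r)=(I-iA_j)^{-1}\rho_j(r)=(G_j+iA_jG_j)\rho_j(r)$. Thus
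\begin{equation}\label{eq:gmpatch}
g(r,r')=\sum_j(G_j\rho_j(r),\rho_j(r'))_j,\qquad
m(r,r')=\sum_j(A_jG_j\rho_j(r),\rho_j(r'))_j .
\end{equation}

Each element lies in $d+1$ patches, and $h_j$ is comparable to $h$ on $\omega_j$. Since $\sum_l\phi_l^2\ge1/(d+1)$, we have $0\le\psi_j\le1$ and $|\nabla\psi_j|\le C/h_j$. It follows that
\[
\|\psi_jv\|_j\le C\big(\|\nabla v\|_{\omega_j}+h_j^{-1}\|v\|_{\omega_j}\big)\qquad\forall v\in U .
\]
Put $\delta_j=h_j/\ell_\Omega\le1$. Summing over $j$ and using $\|v\|\le\ell_\Omega\|\nabla v\|$ gives
\begin{equation}\label{eq:sums}
\sum_j\delta_j^2\|\psi_jv\|_j^2\le C\|\nabla v\|^2,\qquad
\sum_j\|\psi_jw\|_j^2\le C\,N(w,\mathbf{0})^2 .
\end{equation}

Let $v_j=P_j(\psi_jv)$ and $w_j=P_j(\psi_jw)$. Condition \eqref{eq:resolve} and the bound $\|\varphi\|\le h_j\|\varphi\|_j$ imply
\begin{equation}\label{eq:defect}
|(\zeta(\psi_jv-v_j),\varphi)|\le\delta_j\|\psi_jv\|_j\|\varphi\|_j\qquad\forall\varphi\in H_j,
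\end{equation}
and likewise for $w$. We can write $\rho_j(R(v,\bt))=A_jv_j+a_j$, where
\[
(a_j,\varphi)_j=(\zeta(\psi_jv-v_j),\varphi)-(\bt,\nabla(\psi_j\varphi))\qquad\forall\varphi\in W_j .
\]
In the same way, $\rho_j(R(w,\bp))=A_jw_j+b_j$. By \eqref{eq:defect},
\[
\|a_j\|_j\le\delta_j\|\psi_jv\|_j+C\|\bt\|_{\omega_j},\qquad
\|w_j\|_j+\|b_j\|_j\le2\|\psi_jw\|_j+C\|\bp\|_{\omega_j}.
\]
Together with \eqref{eq:sums}, this gives
\begin{equation}\label{eq:ab}
\sum_j\|a_j\|_j^2\le C\big(\|\nabla v\|+\|\bt\|\big)^2,\qquad
\sum_j\big(\|w_j\|_j+\|b_j\|_j\big)^2\le C\,N(w,\bp)^2 .
\end{equation}
Now \eqref{eq:H1} follows from \eqref{eq:K1}, \eqref{eq:gmpatch} and \eqref{eq:ab}.

Next, $(\zeta v,w)=\sum_j(\zeta\psi_jv,\psi_jw)$, and two applications of \eqref{eq:defect} give
\[
|(\zeta\psi_jv,\psi_jw)-(A_jv_j,w_j)_j|\le2\delta_j\|\psi_jv\|_j\|\psi_jw\|_j .
\]
Using \eqref{eq:K2} in each $W_j$, we find
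\begin{align*}
|D(v,\bt;w,\bp)|\le{}&\sum_j\big(|\rho_j(R(v,\bt))|_{G_j}+\|a_j\|_j\big)\big(\|w_j\|_j+\|b_j\|_j\big)\\
&+2\sum_j\delta_j\|\psi_jv\|_j\|\psi_jw\|_j .
\end{align*}
Cauchy--Schwarz, \eqref{eq:sums} and \eqref{eq:ab} yield \eqref{eq:H2}. No inverse inequality on $U_h$ or $V_h$ was used, so $\Lambda=C(d,\sigma)$.

\medskip
\noindent\textbf{(c-3) Nodal coupling.} Let $\zeta_K>0$. On the reference simplex, $\int b\,\xi^2\varphi^2$ is a positive continuous function of $(\xi,\varphi)$ on the product of the unit spheres of $(\mathbb{P}_n,L^\infty)$ and $(\mathbb{P}_k,L^2)$. Compactness, an affine change of variables and an inverse inequality give, for $\varphi\in\mathbb{P}_k(K)$,
\[
\zeta_K^2\|\varphi\|_K^2\le C(b_K\zeta^2\varphi,\varphi)_K,\qquad
\|\nabla(b_K\zeta\varphi)\|_K\le Ch_K^{-1}\zeta_K\|\varphi\|_K .
\]
Taking $\varphi=\pi_Kr$ in \eqref{eq:pi}, we obtain
\begin{equation}\label{eq:pibounds}
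\|\pi_KR(w,\mathbf{0})\|_K\le C\|w\|_K,\qquad
h_K\zeta_K\|\pi_KR(0,\bp)\|_K\le C\|\bp\|_K .
\end{equation}
These bounds and the definition of $\varrho_K$ prove \eqref{eq:H1}. From \eqref{eq:pi} we also have
\begin{equation}\label{eq:repro}
\pi_KR(v,\bt)=v|_K+\pi_KR(0,\bt)\qquad\text{for }v\in U_h .
\end{equation}
On stiff elements $\varrho_K=h_K^{-1}$, and elements that share a node have comparable sizes. The equivalence of the $L^2$ norm and the scaled nodal norm on $\mathbb{P}_k(K)$ therefore gives
\begin{equation}\label{eq:T}
\|h^{-1}Tr\|+\|\nabla Tr\|\le C|r|_g
\end{equation}
for every residual $r$.

Let $r=R(v,\bt)$ and $r'=R(w,\bp)$. Expanding $m$ shows that
\[
D(v,\bt;w,\bp)=\big(\zeta(v-Tr),\,w-Tr'\big)+(\bt,\nabla Tr')+(\bp,\nabla Tr).
\]
In view of \eqref{eq:T} and \eqref{eq:H1}, estimate \eqref{eq:H2} follows once we prove
\begin{equation}\label{eq:last}
\|h\zeta(v-Tr)\|\le C\big(\|\bt\|+|r|_g\big).
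\end{equation}
Elements with $\zeta_K=0$ contribute nothing. On any other element that is not stiff, $h_K\zeta_K=\varrho_K\le h_K^{-1}$. By \eqref{eq:repro} and \eqref{eq:pibounds},
\[
\|h\zeta(v-Tr)\|_K\le\varrho_K\|\pi_Kr\|_K+C\|\bt\|_K+\|h^{-1}Tr\|_K .
\]
If $K$ is stiff, $v-Tr$ vanishes at its Dirichlet nodes. At every other node $a$ of $K$ it equals $-(\pi_{K_a}R(0,\bt))(a)$, by \eqref{eq:repro}. Since $\zeta_K\le\zeta_{K_a}$, summing over these nodes gives
\[
\|h\zeta(v-Tr)\|_K\le C\sum_ah_{K_a}\zeta_{K_a}\|\pi_{K_a}R(0,\bt)\|_{K_a}\le C\sum_a\|\bt\|_{K_a}.
\]
Squaring, summing over $K$ and using \eqref{eq:T} proves \eqref{eq:last}. Thus $\Lambda=C(d,\sigma,k,n)$.

\medskip
\noindent\textbf{(b-3) Fully stabilized method.} We have
\[
|R(w,\bp)|_g\le\|h^2\zeta\|_\infty\|h^{-1}w\|+\|h\nabla_h\cdot\bp\| ,
\]
and, by \eqref{eq:inv},
\[
|(\zeta v,w)|\le\|h\zeta v\|\,\|h^{-1}w\|\le\big(|R(v,\bt)|_g+C\|\bt\|\big)\|h^{-1}w\| .
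\]
Hence $\Lambda=C(1+\|h^2\zeta\|_\infty)$.

\medskip
\noindent\textbf{(a) and (b-2).} Here $g=m=0$ and $|(\zeta v,w)|\le\ell_\Omega\|h\zeta\|_\infty\|\nabla v\|\,\|h^{-1}w\|$. Hence $\Lambda=\ell_\Omega\|h\zeta\|_\infty$.
\end{proof}

\begin{remark}
Take a constant $\zeta>0$, $\tilde\be=\tilde\bs=\mathbf{0}$, $f=0$ and $q=\zeta u_d$. Then \eqref{eq:reduced} is the rescaled optimality system of the model control problem in \cite{GKVW}, with target $u_d$ and Tikhonov parameter $\zeta^{-2}$. In this case $\be=-\bmu=\nabla u$ and $\bs=\nabla\lambda$. With $V_h=[\DG_{k-1}]^d$, method (c-3) therefore gives a quasi-best approximation of $(u,\lambda)$ in the $H^1$ seminorm. The constant is independent of the Tikhonov parameter on every shape-regular mesh.
\end{remark}

\section{Analytical test cases}

We now show that the uniform constants in Theorem \ref{thm:main} could not have come from a sharper analysis of the uncoupled methods. Throughout this section $\kappa=1$, the mesh and the spaces are fixed, and the amplitude $M$ of $\zeta$ tends to infinity. Constants may depend on the mesh but not on $M$.

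In each case we manufacture the data from an exact solution $z$ that is independent of $M$ and has $\bs=\bmu=\mathbf{0}$. The two norms of $z$ then coincide. Taking $\bar z=0$ in \eqref{eq:best} gives
\begin{equation}\label{eq:bounded}
\tn{z_h}\le(1+c)\tn{z}.
\end{equation}

\subsection{Test case 1: a small reactive inclusion}

Consider \eqref{eq:Lh} with its second line replaced by
\begin{equation}\label{eq:family}
\frac12\int_\Omega\tau_1\,\hat r_1^{\,2}-\frac12\int_\Omega\tau_2\,\hat r_2^{\,2} .
\end{equation}
The nonnegative functions $\tau_1,\tau_2\in L^\infty(\Omega)$ may depend on $\zeta$ in any way. So may $\alpha,\gamma,\eta$, provided they stay in a fixed bounded set. This family contains the augmented Lagrangian of \cite{BGBA} with any choice of its two length scales.

\begin{proposition}[Reweighting does not give uniformity]
Let $U_h\ne\{0\}$. No method of the form \eqref{eq:family} satisfies \eqref{eq:best}, in either norm, with one constant for all data $(\tilde\be,\tilde\bs,q,f)$ and all $\zeta=M\mathbf{1}_\omega$, where $M>0$ and $\omega$ is a ball. If $\tau_2\le C_0\tau_1$ for a fixed $C_0$, as for (a), (b-2) and (b-3), this remains true when only data with $f=0$ are allowed.
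\end{proposition}

\begin{proof}
Suppose that such a constant $c$ exists. Choose $v\in U_h$ that is positive at an interior point $x_0$ of an element. Points have zero $H^1$ capacity for $d\ge2$. Hence there are functions $\varphi\in U$, equal to one near $x_0$, with $\|\nabla\varphi\|$ arbitrarily small. Given such a $\varphi$, let $\omega$ be a ball around $x_0$, inside the element, on which $\varphi=1$ and $v>0$.

For $\iota\in\{0,1\}$, the data
\[
\tilde\be=\nabla\varphi,\qquad\tilde\bs=-\iota\nabla\varphi,\qquad q=\zeta\varphi,\qquad f=\iota\zeta\varphi
\]
produce the solution $z=(\varphi,\nabla\varphi,\mathbf{0},\iota\varphi,\mathbf{0})$. Let $0<\varepsilon\le\frac14$. By \eqref{eq:bounded} and the equivalence of norms on the fixed discrete space, we can fix $\varphi$ and $\omega$ so that, for every $M$,
\[
|u_h|,\ |\lambda_h|,\ |\nabla_h\cdot\bs_h|,\ |\nabla_h\cdot\bmu_h|\le\varepsilon\qquad\text{in }\Omega .
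\]
Vary $u$, and then $\lambda$, in the direction $v$, and divide by $M$. This gives
\begin{align}
\int_\omega\Big[\tau_1\big(\nabla\cdot\bs_h+M(u_h-1)\big)+\lambda_h-\iota\Big]v&=O(M^{-1}),\label{eq:t1}\\
\int_\omega\Big[u_h-1-\tau_2\big(\nabla\cdot\bmu_h+M(\lambda_h-\iota)\big)\Big]v&=O(M^{-1}).\label{eq:t2}
\end{align}
The right-hand sides come from the terms that contain neither $\zeta$ nor $\tau_1,\tau_2$, which are bounded by \eqref{eq:bounded}. For $M\ge1$ we have $\nabla\cdot\bs_h+M(u_h-1)\le-M/2$ on $\omega$.

If $\iota=1$, the left-hand side of \eqref{eq:t1} is at most $-\frac34\int_\omega v$. This is a contradiction for large $M$ and proves the first assertion.

If $\iota=0$ and $\tau_2\le C_0\tau_1$, then \eqref{eq:t1} and \eqref{eq:t2} give
\[
\frac M2\int_\omega\tau_1v\le\varepsilon\int_\omega v+O(M^{-1}),\qquad
\frac34\int_\omega v\le2\varepsilon C_0M\int_\omega\tau_1v+O(M^{-1}).
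\]
Letting $M\to\infty$ yields $\frac34\le4C_0\varepsilon^2$, which is false for small $\varepsilon$.
\end{proof}

\subsection{Test case 2: a coefficient that changes sign}

The remaining cases use coefficients that are constant on each element. They show that the linear growth in the last two rows of Theorem \ref{thm:main} is attained on a fixed mesh.

\begin{proposition}
Suppose that some function in $U_h$ does not vanish identically on an interior face $F$. There is a two-valued $\zeta_0\in\DG_0$ such that, for $\zeta=M\zeta_0$ and $f=0$, any constant in \eqref{eq:best} for (a) or (b-2) satisfies $1+c\ge M/C$.
\end{proposition}

\begin{proof}
Let $K$ be an element adjacent to $F$. The symmetric eigenvalue problem
\[
(\varphi,v)_K=\nu(\varphi,v)\qquad\forall v\in U_h
\]
has a basis of eigenfunctions in $U_h$, with eigenvalues in $[0,1]$. An eigenfunction with $\nu=0$ vanishes on $K$, and one with $\nu=1$ vanishes outside $K$. In both cases it vanishes on $F$. There is therefore an eigenpair $(\nu,\varphi)$ with $0<\nu<1$.

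Put $\zeta_0=\mathbf{1}_K-\nu$. Then $\zeta_0\varphi$ is nonzero and orthogonal to $U_h$. Choose $u\in U$ with $(\zeta_0\varphi,u)=1$. The data $\tilde\be=\nabla u$, $\tilde\bs=\mathbf{0}$, $q=\zeta u$ produce $z=(u,\nabla u,\mathbf{0},0,\mathbf{0})$. Varying $\lambda$ in the direction $\varphi$ gives
\[
M=(\zeta(u-u_h),\varphi)=-(1-\eta)(\bs_h,\nabla\varphi)-\eta(\nabla\lambda_h,\nabla\varphi)\le C\|z_h\|_{X\times Y}.
\]
The claim follows from \eqref{eq:bounded}.
\end{proof}

\subsection{Test case 3: a constant coefficient}

\begin{proposition}
For $\zeta\equiv M\ge1$ and $f=0$, any constant in \eqref{eq:best} for (b-3) satisfies $1+c\ge M/C$.
\end{proposition}

\begin{proof}
Let $\bt(\mathbf{x})=\mathbf{x}$. Then $\bt\in V_h$, and $\nabla\cdot\bt=d$ is not in $U_h$. Choose $v\in U_h$ so that $\psi=v+\nabla\cdot\bt$ satisfies $(h^2\psi,w)=0$ for all $w\in U_h$. Since $\psi\ne0$, there is $u\in U$ with $(h^2\psi,u)=1$. Manufacture $z=(u,\nabla u,\mathbf{0},0,\mathbf{0})$ as in the previous case.

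Vary $(u,\bs)$ in the direction $(v/M,\bt)$, whose residual has the elementwise value $\psi$. The term with $g$ contributes
\[
\theta\big(h^2(\nabla\cdot\bs_h+M(u_h-u)),\psi\big)=\theta(h^2\nabla\cdot\bs_h,\psi)-\theta M .
\]
The other terms add up to
\[
(\lambda_h,v)+M^{-1}\big(\alpha(\nabla u_h-\be_h)-\bmu_h,\nabla v\big)+(1-\eta)(\bs_h-\nabla\lambda_h,\bt).
\]
The total is zero, so $M\le C\|z_h\|_h$. The claim follows from \eqref{eq:bounded}.
\end{proof}

\begin{remark}
These are worst-case statements. They are compatible with the insensitivity to $\zeta$ that \cite{BGBA} reports for one smooth manufactured solution.
\end{remark}

\section{Conclusions}

The best approximation estimate for the data-driven diffusion-reaction projection can be made independent of the reaction coefficient and of the weight $\kappa$, with no restriction on the mesh size. This is achieved by coupling the primal and dual balance residuals and adapting their norm. The three methods of \cite{BGBA} are well posed on every mesh, but their constants can grow linearly with $\zeta$.

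The new methods differ in cost. Method (c-1) changes two weights and adds one integral, and it covers every bounded coefficient in the mesh-dependent norm. Method (c-2) covers every bounded coefficient in the natural norm, uniformly in the degree, but its local spaces must be enlarged as $\sqrt\kappa\,\ell_\Omega\|\zeta\|_\infty$ grows. Method (c-3) avoids this cost when $\zeta$ is piecewise polynomial.

The best approximation error may itself depend on $\zeta$, for instance through layers in the exact solution. We have assumed exact integration and a fixed assignment of the data, and we report no computations. Uniform $L^2$ estimates of higher order and the analysis of the assignment step are left for future work.

\end{document}
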